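# On correcting indirect confounding in non-linear systems

Claude

*Autonomous unpublished manuscript*

**Summary**

Wermuth and Cox showed how to recover the coefficients of a linear generating process with indirect but no direct confounding, and left non-linear processes open. We treat systems of quantitative and ordered categorical variables with jointly normal residuals and otherwise arbitrary positive, continuous conditional densities. All generating dependencies can be recovered, at every parameter value, if and only if there is no direct confounding and no hedge formed by quantitative explanatory variables alone. For categorical variables the second condition is void. The linear recovery result is obtained as a special case. Without normality, absence of direct confounding is necessary and sufficient when independent unobserved variables act additively on the densities and each affects at most two responses. For finite-valued systems of unrestricted form, with probabilities bounded away from zero and weak confounding, we find the exact order of the smallest worst-case error in recovering all intervention distributions.

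*Key words:* Gaussian copula, global identification, graphical Markov models, hedges, recursive probit models, recursive regression graphs, weak confounding

## 1 Introduction

This paper is about recovering the dependencies of a stepwise generating process when its background variables have not been recorded. A dependence is directly confounded if an unobserved variable affects both the response and the explanatory variable. Wermuth and Cox, in their manuscript *On indirect confounding* (WC below; see also Wermuth and Cox, 2008), showed that paths through other observed variables can distort a dependence that is not directly confounded. For linear systems without direct confounding they expressed the generating coefficients in terms of least squares coefficients. They named corrections for non-linear relations as an open problem.

Their correction involves a matrix inverse. This exists for almost all parameter values, in agreement with Brito and Pearl (2002), but not always. Consider the graph with

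$$
\text{arrows } 1\leftarrow2\leftarrow3\leftarrow4,\qquad \text{dashed lines } \{1,3\},\ \{1,4\},\ \{2,4\},\tag{1}
$$

where dashed lines indicate dependent residuals. No dependence is directly confounded. However, the arrows all lead to node 1 and the dashed lines connect all four nodes. Such a configuration is called a hedge.

Hedges are the known obstruction in two settings. With no assumption on the form of the process, all generating dependencies are identified exactly when there is no hedge (Tian and Pearl, 2002; Shpitser and Pearl, 2006). Linear systems are identified at every parameter value under the same condition (Drton, Foygel and Sullivant, 2011, Theorem 2). Larger classes of graphs are covered for linear systems if exceptional parameter values are excluded (Foygel, Draisma and Drton, 2012; Hollering, Misra and Sturma, 2026).

We show that in two wide classes of non-linear systems hedges can be overcome with no exceptional values at all. The first class has normal residuals and arbitrary dependencies on the observed variables. For it we obtain a necessary and sufficient criterion. In graph (1), for instance, recovery is always possible if and only if at least one of $Y_2,Y_3,Y_4$ is categorical. The second class has arbitrarily distributed unobserved variables, each acting additively on the densities of at most two responses. For it, direct confounding is the only obstruction.

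Section 2 contains definitions and a known inequality. Section 3 gives the main criterion and shows how the result of WC is included. Section 4 removes normality, and then quantifies what can be recovered in finite-valued systems when additivity is dropped as well. Related work and limitations are discussed in Section 5. An appendix shows that additivity cannot simply be omitted.

## 2 Notation and earlier results

### 2.1 Recursive regression graphs and hedges

The observed variables $Y_1,\dots,Y_d$ are generated in the order $d,d-1,\dots,1$, and $r(i)=\{i+1,\dots,d\}$. The graph $G$ has arrows pointing to $i$ from its parents, $\mathrm{par}(i)\subseteq r(i)$, and it has dashed lines. We write $\mathrm{sib}(i)$ for the nodes of $r(i)$ joined to $i$ by a dashed line. A *double edge*, which represents direct confounding, is present if $\mathrm{par}(i)\cap\mathrm{sib}(i)\ne\emptyset$ for some $i$.

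A set of nodes is *linked* if the dashed lines within it connect it. A *hedge for $i$* is a nonempty set $T\subseteq r(i)$ such that

- $T\cup\{i\}$ is linked, and
- every node of $T$ has a child in $T\cup\{i\}$.

Double edges correspond to hedges with one node. In this language, Theorem 2 of Drton, Foygel and Sullivant (2011) says that the covariance matrix determines the parameters of every linear system over $G$ if and only if $G$ has no hedge.

Each variable is either *quantitative*, with range $\mathbb R$, or *categorical*, with levels $1,\dots,k_i$ and $k_i\ge2$. A hedge $T$ for $i$ is *quantitative* if all nodes of $T$ are quantitative. Node $i$ itself may be of either type.

Quantitative hedges can be found in polynomial time. Start with $T$ equal to the set of quantitative nodes in $r(i)$. Repeatedly delete a node that has no child in $T\cup\{i\}$, or no dashed path to $i$ within $T\cup\{i\}$. No node of a quantitative hedge is ever deleted, and a nonempty remainder is a hedge.

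### 2.2 Systems with normal residuals

The *generating dependence* of $Y_i$ is a conditional distribution function $F_i(t\mid y_{\mathrm{par}(i)})$. We require only that it has a positive density, or positive probabilities, and that both $F_i$ and this density are jointly continuous in their quantitative arguments. With $\Phi$ the standard normal distribution function, put $z_i=\Phi^{-1}\circ F_i$.

A *normal-residual system* over $G$ is given by

$$
Y_i=\min\{t:\ \eta_i\le z_i(t\mid Y_{\mathrm{par}(i)})\},\qquad \eta\sim N(0,\kappa),\tag{2}
$$

where $\kappa$ is a positive definite correlation matrix whose off-diagonal entries vanish where there is no dashed line. Thus $F_i$ is the distribution of $Y_i$ when its parents are set by intervention.

Residuals of this kind arise when a linear Gaussian background process is marginalized over, as in Section 2.2 of WC. The class contains Gaussian linear recursive regressions, non-linear and heteroscedastic regressions, and recursive probit and ordered probit systems with arbitrary interactions.

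### 2.3 A comparison of normal probabilities

We need the following form of the inequality of Slepian (1962). The short proof is included because we use strictness and allow unrestricted intervals in some coordinates.

**Lemma 1.** Let $(\zeta,\omega)$ and $(\zeta',\omega')$ be nonsingular centred normal vectors, with $\zeta,\zeta'$ scalar. Suppose their covariance matrices differ only in $\rho_a=\mathrm{cov}(\zeta,\omega_a)$ and $\rho'_a=\mathrm{cov}(\zeta',\omega'_a)$. Let $J$ be a product of intervals $J_a$ of positive length, with $J_a$ a lower half-line if $\rho_a>\rho'_a$ and an upper half-line if $\rho_a<\rho'_a$. Then, for every real $u$,

$$
\Pr(\zeta\le u,\ \omega\in J)\ \ge\ \Pr(\zeta'\le u,\ \omega'\in J),
$$

with strict inequality if $\rho\ne\rho'$.

*Proof.* The joint density $\varphi$ satisfies $\partial\varphi/\partial\rho_a=\partial^2\varphi/\partial\zeta\,\partial\omega_a$ (Plackett, 1954). Integrate this over $(-\infty,u]\times J$. If $J_a$ is a half-line with endpoint $x$, the result is plus or minus the integral of $\varphi$ over the face $\zeta=u$, $\omega_a=x$. The sign is plus for a lower and minus for an upper half-line. All covariance matrices on the segment from $\rho'$ to $\rho$ are positive definite, and along it the probability has positive derivative unless $\rho=\rho'$. ∎

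## 3 Indirect confounding with normal residuals

### 3.1 The size of the distortion

Fix $i$, and split $r=r(i)$ into its quantitative nodes $C$ and categorical nodes $D$. For a value $y$ of $Y_r$ define

$$
e_j(y)=z_j(y_j\mid y_{\mathrm{par}(j)})\quad(j\in C),\qquad
I_a(y)=\big(z_a(y_a-1\mid y_{\mathrm{par}(a)}),\ z_a(y_a\mid y_{\mathrm{par}(a)})\big]\quad(a\in D),
$$

with $z_a(0\mid\cdot)=-\infty$. Let $I(y)$ be the product of the $I_a(y)$. For fixed $y_D$, the map $y_C\mapsto e(y)$ is a triangular bijection of $\mathbb R^C$. Moreover, $Y_r=y$ exactly when $\eta_C=e(y)$ and $\eta_D\in I(y)$.

We regress the other residuals on $\eta_C$. Put

$$
\sigma^2=1-\kappa_{iC}\kappa_{CC}^{-1}\kappa_{Ci},\qquad \beta=\kappa_{CC}^{-1}\kappa_{Ci}/\sigma,
$$

$$
\zeta=\eta_i/\sigma-\beta^{\mathrm T}\eta_C,\qquad \omega=\eta_D-\kappa_{DC}\kappa_{CC}^{-1}\eta_C .
$$

Then $(\zeta,\omega)$ is nonsingular and independent of $\eta_C$, the variance of $\zeta$ is one, and

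$$
\sigma^{-2}=1+\beta^{\mathrm T}\kappa_{CC}\beta,\qquad
\rho=\mathrm{cov}(\omega,\zeta)=\kappa_{Di}/\sigma-\kappa_{DC}\beta.\tag{3}
$$

With $J(y)=I(y)-\kappa_{DC}\kappa_{CC}^{-1}e(y)$, the observed dependence is

$$
\Pr(Y_i\le t\mid Y_r=y)=\Pr\{\zeta\le u(y)\mid\omega\in J(y)\},\qquad
u(y)=\frac{z_i(t\mid y_{\mathrm{par}(i)})}{\sigma}-\beta^{\mathrm T}e(y).\tag{4}
$$

For a linear system, $D$ is empty and (4) yields the key relation (12) of WC. The right-hand side of (4) is continuous in $y$, and $Y_r$ has a positive density. The observed distribution therefore determines it at every $y$.

The distortion in (4) has two sources. One is the covariance $\rho$ with the categorical part. It can be handled by Lemma 1, because $J_a(y)$ is a lower half-line when $y_a=1$ and an upper half-line when $y_a=k_a$. The other is the shift $\beta^{\mathrm T}e(y)$, for which we use the next lemma.

**Lemma 2.** Let $\gamma\in\mathbb R^C$ be nonzero, with $\kappa_{CC}\gamma$ vanishing outside $\mathrm{sib}(i)$. Suppose that, for one fixed $y_D$ and some real-valued function $\psi$,

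$$
\gamma^{\mathrm T}e(y)\ge\psi(y_{\mathrm{par}(i)})\qquad\text{for all }y_C\in\mathbb R^C.\tag{5}
$$

Then $T=\{j:\gamma_j\ne0\}$ is a quantitative hedge for $i$.

*Proof.* Let $T_0$ be a connected component of the dashed graph on $T$. If $T_0$ contained no node of $\mathrm{sib}(i)$, then

$$
0=(\kappa_{CC}\gamma)_{T_0}=\kappa_{T_0T_0}\gamma_{T_0},
$$

contrary to positive definiteness. So $T\cup\{i\}$ is linked.

Suppose that $j\in T$ has no child in $T\cup\{i\}$, and vary $y_j$ alone. The right-hand side of (5) does not change, nor does $e_k(y)$ for $k\in T\setminus\{j\}$. But $e_j(y)$ runs through all of $\mathbb R$, which contradicts (5). ∎

### 3.2 Recovery at all parameter values

**Theorem 1.** *Graphical criterion for recovering the generating dependencies.* For a graph $G$ with given types of variable, the following are equivalent.

(i) Any two normal-residual systems over $G$ with the same observed distribution have the same $F_1,\dots,F_d$ and the same $\kappa$.

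(ii) Any two such systems have the same $F_1,\dots,F_d$.

(iii) $G$ has no double edge and no quantitative hedge.

*Proof that (iii) implies (i).* Take two systems with the same observed distribution and mark the second by primes. We proceed from $i=d$ to $i=1$. Suppose that the systems agree in $\kappa_{rr}$ and in $F_j$ for all $j\in r=r(i)$. They then share $e(y)$, $J(y)$ and the distribution of $\omega$. Fix $t$, with $t<k_i$ if $Y_i$ is categorical.

Call $y_D$ *aligned* if

$$
y_a=1\ \text{ whenever }\rho_a>\rho'_a,\qquad y_a=k_a\ \text{ whenever }\rho_a<\rho'_a .
$$

The probability in (4) is strictly increasing in $u$, and it has the same value in both systems. Lemma 1 therefore gives, for aligned $y_D$ and every $y_C$,

$$
u(y)\le u'(y),\qquad\text{strictly if }\rho\ne\rho'.\tag{6}
$$

With levels $1$ and $k_a$ interchanged, the reverse inequality holds.

*Step 1: the quantitative variables.* Put $\gamma=\beta-\beta'$. The vector

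$$
\kappa_{CC}\gamma=\kappa_{Ci}/\sigma-\kappa'_{Ci}/\sigma'
$$

vanishes outside $\mathrm{sib}(i)$. Choose any aligned $y_D$. This may prescribe the levels of some parents of $i$, which is harmless in this step. Inequality (6) is then (5) with $\psi=z_i/\sigma-z'_i/\sigma'$. As there is no quantitative hedge, Lemma 2 gives $\gamma=0$. By (3), $\sigma=\sigma'$, and hence $\kappa_{Ci}=\kappa'_{Ci}$.

*Step 2: the categorical variables.* We now have

$$
\rho-\rho'=\frac{\kappa_{Di}-\kappa'_{Di}}{\sigma},\qquad
u(y)-u'(y)=\frac{z_i(t\mid y_{\mathrm{par}(i)})-z'_i(t\mid y_{\mathrm{par}(i)})}{\sigma}.
$$

Alignment thus restricts only nodes in $\mathrm{sib}(i)$, and none of these is a parent of $i$. Every value of $y_{\mathrm{par}(i)}$ is therefore compatible both with alignment and with its reverse. The difference $u-u'$ is the same for the two choices, so it is zero.

Strictness in (6) now forces $\rho=\rho'$, that is $\kappa_{Di}=\kappa'_{Di}$. Since $t$ and $y_{\mathrm{par}(i)}$ were arbitrary, $F_i=F'_i$. This completes the induction.

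Clearly (i) implies (ii).

*Proof that (ii) implies (iii).* In both constructions below, variables that are not mentioned are independent of all others.

First let $T$ be a quantitative hedge for $i$. We adapt the Laplacian construction of Drton, Foygel and Sullivant (2011, Section 4). Take the Laplacian matrix of the dashed graph on $T\cup\{i\}$, and delete row and column $i$ to obtain $M$. As this graph is connected, $M$ is positive definite. Its row sums are one on $\mathrm{sib}(i)\cap T$ and zero elsewhere. Let $W_T\sim N(0,M)$, and let $W_0$ be an independent standard normal variable.

Select for each node of $T$ one child in $T\cup\{i\}$. For $j\in T$, let $Y_j$ be $W_j$ plus the sum of those $Y_k$ whose selected child is $j$. Let $X$ be the sum of those $Y_k$ whose selected child is $i$. From every node of $T$ the selected arrows lead to $i$ by a unique route, so $X=\sum_{j\in T}W_j$. Put $Y_i=X+W_0$, cut at fixed thresholds if $Y_i$ is categorical.

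This distribution has two representations (2). In one, $\eta_i=W_0$ and $F_i$ depends on the parents through $X$. In the other, $\eta_i$ is the standardized version of $X+W_0$ and $F_i$ does not depend on the parents. The second is admissible because $\mathrm{cov}(X+W_0,W_j)$ is the $j$th row sum of $M$, which vanishes outside $\mathrm{sib}(i)$. So (ii) fails.

Next let $a\in\mathrm{par}(i)\cap\mathrm{sib}(i)$. We may assume that $Y_a$ is categorical, since otherwise $\{a\}$ is a quantitative hedge. Take a system with no dependence on parents in which the only nonzero correlation is $\kappa_{ia}=1/2$. By Lemma 1, $Y_i$ and $Y_a$ are dependent. The same distribution results from taking $\kappa$ to be the identity and $F_i$ to be the conditional distribution of $Y_i$ given $Y_a$. Again (ii) fails. ∎

If all variables are quantitative, (iii) says that there is no hedge, and the counterexample is linear. So Theorem 1 includes the criterion of Drton, Foygel and Sullivant. At the other extreme, only double edges matter.

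**Corollary.** Let all variables be categorical. The normal-residual systems over $G$ are identified at every parameter value if and only if there is no double edge. In that case the Fisher information for the thresholds and free correlations is nonsingular everywhere.

*Proof.* Only the last statement remains. Suppose that all cell probabilities have derivative zero in a nonzero direction $(\dot z,\dot\kappa)$. Let $i$ be the largest node with $(\dot z_i,\dot\kappa_{i,r(i)})\ne0$. Differentiating $\Pr(Y_i\le t,Y_r=y)$ for $t<k_i$ gives

$$
B_0(y)\,\dot z_i(t\mid y_{\mathrm{par}(i)})+\sum_{a\in\mathrm{sib}(i)}B_a(y)\,\dot\kappa_{ia}=0 .
$$

Here $B_0>0$. By the proof of Lemma 1, $B_a$ is positive if $y_a=1$ and negative if $y_a=k_a$. With $y_{\mathrm{par}(i)}$ fixed, the terms of the sum can be made all nonnegative, or all nonpositive. Hence $\dot z_i=0$, and then every $\dot\kappa_{ia}=0$, a contradiction. ∎

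### 3.3 Hedges with linear equations

Call a quantitative node $j$ *linear* if $z_j(y_j\mid y_{\mathrm{par}(j)})$ is affine in its quantitative arguments. The coefficients may depend arbitrarily on the categorical parents.

Suppose that all nodes lying in quantitative hedges are linear. For each $i$, choose a set $L\subseteq C$ of linear nodes that contains every quantitative hedge for $i$. Let $H(y_D)$ be the matrix of coefficients of $y_L$ in $e_L(y)$, and put

$$
c=\mathrm{sib}(i)\cap L,\qquad Q(y_D)=\kappa_{LL}^{-1}H(y_D).
$$

**Theorem 2.** *Recovery in the presence of quantitative hedges.* Let $G$ have no double edge, and take a normal-residual system in which all nodes lying in quantitative hedges are linear. If $Q_{cc}(y_D)$ is nonsingular for all $i$ and $y_D$, then no other normal-residual system over $G$, linear or not, has the same observed distribution. For any fixed such $F_1,\dots,F_d$, this holds for all $\kappa$ outside the zero set of a nonzero polynomial.

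*Proof.* Only Step 1 in the proof of Theorem 1 changes. By Lemma 2, $\gamma$ vanishes outside $L$. Hence $b=\kappa_{LL}\gamma_L$ vanishes outside $c$. The left-hand side of (5) equals $b^{\mathrm T}\kappa_{LL}^{-1}e_L(y)$, which is affine in $y_c$ with coefficient vector $b_c^{\mathrm T}Q_{cc}$. The right-hand side does not involve $y_c$, as there is no double edge. An affine function bounded below is constant, so $b_c^{\mathrm T}Q_{cc}=0$. Thus $b=0$ and $\gamma=0$.

Each of the finitely many determinants of $Q_{cc}(y_D)$ is rational in the free entries of $\kappa$. It is nonzero when $\kappa$ is the identity, for then $Q_{cc}=H_{cc}$ is triangular with positive diagonal. ∎

In a linear system, take $L$ to be the set of ancestors of $i$. Then $Q_{cc}$ is, up to scaling of its rows, the matrix inverted in equation (13) of WC. Their recovery result concerns only second moments, so it follows from the Gaussian linear case of Theorem 2.

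### 3.4 A least squares correction

In general, the correction consists in solving (4) for $i=d,\dots,1$. It is linear when $Y_i=m_i(Y_{\mathrm{par}(i)})+\alpha\eta_i$, with $m_i(Y_{\mathrm{par}(i)})$ square integrable. In that case

$$
\mathrm E(Y_i\mid Y_r=y)=m_i(y_{\mathrm{par}(i)})+\alpha\sum_{a\in\mathrm{sib}(i)}\kappa_{ia}s_a(y),\qquad
s(y)=\kappa_{rr}^{-1}\mathrm E(\eta_r\mid Y_r=y).\tag{7}
$$

The $s_a$ are known from the earlier steps and can be used as added regressors, in the manner of Heckman (1978). Under condition (iii) of Theorem 1, no nontrivial linear combination of these regressors is a function of the parents alone. So (7) always determines $m_i$.

To prove this, suppose that $b^{\mathrm T}s(y)=\psi(y_{\mathrm{par}(i)})$, where $b$ vanishes outside $\mathrm{sib}(i)$. Put $\gamma=\kappa_{CC}^{-1}b_C$, $\pi=b_D-\kappa_{DC}\gamma$ and $\Psi=\mathrm{cov}(\omega)$. Block inversion gives

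$$
b^{\mathrm T}s(y)=\gamma^{\mathrm T}e(y)+\sum_{a\in D}\pi_a\,\mathrm E\{(\Psi^{-1}\omega)_a\mid\omega\in J(y)\}.
$$

The density $\varphi$ of $\omega$ satisfies $(\Psi^{-1}\omega)_a\varphi=-\partial\varphi/\partial\omega_a$. So the $a$th expectation is negative for $y_a=1$ and positive for $y_a=k_a$. Choosing $y_D$ to make the sum nonpositive gives (5), and Lemma 2 gives $\gamma=0$. Then $b_C=0$ and $\pi=b_D$. If $b_D\ne0$, the sum takes both signs for the same $y_{\mathrm{par}(i)}$, which is impossible. Hence $b=0$.

*Illustration.* The only hedge in graph (1) is $\{2,3,4\}$, for node 1. If these three variables are quantitative, there are linear systems in which a dependence of $Y_1$ on $Y_2$ cannot be distinguished from none. If any one of them is binary, this happens in no normal-residual system, however strong the correlations are.

## 4 Indirect confounding without normality

### 4.1 The size of the distortion

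Let $U=(U_1,U_2,\dots)$ consist of finitely many independent unobserved variables with arbitrary distributions. Given $U$ and $Y_{r(i)}$, let $Y_i$ have density

$$
R_i=R_i(y_i\mid y_{\mathrm{par}(i)},U),
$$

assumed positive, bounded and continuous in $y$. We call this a *process over $G$* if any two nodes whose densities depend on the same $U_l$ are joined by a dashed line.

For a set $A$ of nodes, put $P_A=\mathrm E\prod_{j\in A}R_j$, the expectation being over $U$. This is the density of $Y_A$ when the remaining observed variables are set by intervention (Tian and Pearl, 2002). The generating dependence of $Y_i$ is $f_i=P_{\{i\}}$, and $P_{r(i)}$ is the observed density of $Y_{r(i)}$.

For fixed $y$, let $\tau_A$ be the joint cumulant of the random variables $R_j$, $j\in A$. In particular $\tau_{\{i\}}=f_i$. The $P_A$ are polynomials in the cumulants, and conversely. We use two facts.

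(C1) The cumulant $\tau_A$ involves only the values of nodes in $A$ and of their parents. It vanishes unless $A$ is linked, because otherwise its arguments split into two independent groups.

(C2) If $|A|\ge2$ and $a\in A$ has no child in $A$, then $\tau_A$ sums or integrates to zero over $y_a$. Indeed, by multilinearity, this operation replaces $R_a$ by the constant one.

Expand $P_{r\cup\{i\}}$ as a sum over partitions, and group the terms by the block containing $i$. After division by $P_r$, the observed conditional density becomes

$$
f(y_i\mid y_r)=f_i+\sum_{\emptyset\ne A\subseteq r}\tau_{A\cup\{i\}}\,w_A,\qquad w_A=P_{r\setminus A}/P_r>0.\tag{8}
$$

This is a distribution-free counterpart of relation (12) of WC. The weights $w_A$ depend only on cumulants within $r$.

Call a set *arrow-free* if no arrow joins two of its nodes. Let $\mathcal A_i$ consist of all $A\subseteq r$, including the empty set, for which $A\cup\{i\}$ is arrow-free.

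For categorical variables, let $V_A$ be the space of functions that involve only $A\cup\{i\}$ and its parents, and that sum to zero over $y_a$ for each $a\in A$. By (C1) and (C2), $\tau_{A\cup\{i\}}\in V_A$ for $A\in\mathcal A_i$. With $w_\emptyset=1$, define the linear map

$$
\Lambda_w(\delta)=\sum_{A\in\mathcal A_i}\delta_Aw_A,\qquad \delta_A\in V_A .
$$

**Lemma 3.** For categorical variables, $\Lambda_w$ is injective when $w_A=1/\prod_{a\in A}f_a$.

*Proof.* We prove the following statement by induction on $|Z|$. Let $Z$ be a set of nodes, with the values of all other nodes fixed. For distinct arrow-free sets $A\subseteq Z$, let $h_A$ involve only $A$ and its parents, and let $\sum_{y_a}f_ah_A=0$ for each $a\in A$. If $\sum_Ah_A=0$, then every $h_A=0$.

The case $Z=\emptyset$ is trivial. Otherwise let $n$ be the smallest node of $Z$. It has no child in $Z$, so $y_n$ occurs only in those $h_A$ with $n\in A$. Multiplying by $f_n$ and summing over $y_n$ gives $\sum_{A\not\ni n}h_A=0$. These terms vanish by induction, applied to $Z\setminus\{n\}$.

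For the remaining terms, fix $y_n$ and $y_{\mathrm{par}(n)}$. Since $A$ is arrow-free, the distinct sets $A\setminus\{n\}$ lie in $Z\setminus(\{n\}\cup\mathrm{par}(n))$. Induction applied to this smaller set shows that these terms vanish too.

To obtain the lemma, fix $y_i$ and $y_{\mathrm{par}(i)}$, and take $Z=r\setminus\mathrm{par}(i)$ and $h_A=\delta_Aw_A$. The centring condition holds because $f_b$ does not involve $y_a$ for distinct $a,b\in A$. ∎

### 4.2 Unobserved variables that act additively

A process is *additive* if every density has the form

$$
R_i=\sum_l R_{il}(y_i,y_{\mathrm{par}(i)},U_l).
$$

Observed parents may interact arbitrarily with each other and with each $U_l$. Only interactions between different unobserved variables are excluded. A process is *pairwise* if each $U_l$ affects at most two nodes.

In an additive process, a cumulant $\tau_A$ with $|A|\ge2$ vanishes unless a single $U_l$ affects every node of $A$. This follows from multilinearity and independence.

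**Theorem 3.** *Recovery in additive processes.*

(a) Within the additive pairwise processes over $G$, the observed distribution always determines all $P_A$ if $G$ has no double edge. If $G$ has a double edge, it does not always determine even the $f_i$.

(b) Let all variables be categorical and let $G$ have no double edge. Take any additive process, not necessarily pairwise, and replace each $R_i$ by $f_i+\theta(R_i-f_i)$. For all but finitely many $\theta\in[0,1]$, the resulting observed distribution determines all $P_A$ within the additive processes over $G$.

*Proof.* (a) Suppose there is no double edge. Take two processes with the same observed distribution and, by induction, the same cumulants within $r$. They have the same weights in (8). Fix $y_i$ and $y_{\mathrm{par}(i)}$. Subtraction gives

$$
0=(f_i-f'_i)+\sum_{a\in\mathrm{sib}(i)}\delta_a\,w_{\{a\}},\qquad \delta_a=\tau_{\{a,i\}}-\tau'_{\{a,i\}}.\tag{9}
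$$

The first term is now a constant. Each $\delta_a$ is a function of $y_a$ and $y_{\mathrm{par}(a)}$ that sums or integrates to zero over $y_a$. The variable $y_a$ has not been fixed, since $a\notin\mathrm{par}(i)$.

Assign values to the unfixed variables in their generating order. On reaching $a\in\mathrm{sib}(i)$, choose $y_a$ so that $\delta_a\ge0$. Later choices may alter the positive weights, but not $\delta_a$. So (9) gives $f_i\le f'_i$. The opposite choices give $f_i\ge f'_i$.

If some $\delta_a$ is not identically zero, take the largest such $a$. Choose the unfixed values in $\{a\}\cup r(a)$ so that $\delta_a>0$, and continue as before with all later terms nonnegative. The right-hand side of (9) is then positive, a contradiction. This completes the induction.

Conversely, let $a\in\mathrm{par}(i)\cap\mathrm{sib}(i)$. Take positive, bounded, continuous densities $p_a,p_i$. Take nonzero continuous functions $\chi_a,\chi_i$, bounded by one in absolute value and centred under these densities. With a shared fair random sign $S$, put $R_j=p_j(1+S\chi_j/2)$ for $j=a,i$, and let all other variables be independent. Then $f_i=p_i$. The same observed distribution arises without confounding from $f'_a=p_a$ and $f'_i=p_i(1+\chi_a\chi_i/4)$.

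(b) As there is no double edge, the nodes affected by one $U_l$ form an arrow-free set. So in any additive process over $G$, only sets in $\mathcal A_i$ contribute to (8). The matrix of $\Lambda_w$ is rational in $\theta$. At $\theta=0$ it has full column rank by Lemma 3, so it has full column rank for all but finitely many $\theta$. Outside these values, taken over all $i$, relation (8) determines the cumulants for $i=d,\dots,1$ in turn. ∎

### 4.3 Weak confounding of unrestricted form

Now let all variables be categorical, and drop additivity. Fix $m$ with $0<m<\min_i1/k_i$. Call a process *$\varepsilon$-weak* if, for all nodes and all arguments,

$$
f_i\ge m,\qquad |R_i-f_i|\le\varepsilon .
$$

Let $g$ be the least number of nodes on a dashed path that joins the two ends of an arrow. We assume that such a path exists. Direct confounding is the case $g=2$.

Relation (8) suggests the following correction, which does not require knowledge of $\varepsilon$. For $i=d,\dots,1$:

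1. Compute weights $\hat w_A$ from the cumulants already fitted.
2. Fit $\Lambda_{\hat w}(\delta)$ to the table $f(y_i\mid y_r)$ by least squares.
3. Put $\hat\tau_{A\cup\{i\}}=\delta_A$ for $A\in\mathcal A_i$, and set it to zero for all other $A\subseteq r$.

Finally, compute $\hat P_A$ from the fitted cumulants.

**Theorem 4.** *The order of the error that cannot be removed.* There are positive constants $c_1,c_2,\varepsilon_0$, depending only on $G$, $m$ and the numbers of levels, such that the following hold for $0<\varepsilon\le\varepsilon_0$.

(a) For every $\varepsilon$-weak process over $G$, $\ \max_{A,y}|\hat P_A-P_A|\le c_2\varepsilon^g$.

(b) There are two $\varepsilon$-weak processes over $G$ with the same observed distribution and $\max_{A,y}|P_A-P'_A|\ge c_1\varepsilon^g$.

Thus no correction has a smaller order of worst-case error.

*Proof.* (a) Cumulants of order at least two are unchanged by centring, so $\tau_A=O(\varepsilon^{|A|})$ for $|A|\ge2$. A linked set that is not arrow-free has at least $g$ nodes. By (C1), therefore, $\tau_A=O(\varepsilon^g)$ whenever $A$ is not arrow-free. Also

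$$
w_A=1\Big/\prod_{a\in A}f_a+O(\varepsilon^2).
$$

Suppose that all fitted cumulants within $r$ have error $O(\varepsilon^g)$. Since $P_r$ is bounded away from zero, $\hat w-w=O(\varepsilon^g)$. Hence, by (8),

$$
f(y_i\mid y_r)=\Lambda_{\hat w}\big((\tau_{A\cup\{i\}})_{A\in\mathcal A_i}\big)+O(\varepsilon^g).
$$

The conditional probability tables with entries at least $m$ form a compact set. On it, the smallest singular value of the map in Lemma 3 has a positive lower bound. The map $\Lambda_{\hat w}$ differs from that map by $O(\varepsilon^2)$, so its least squares inverse is uniformly bounded for small $\varepsilon$. The new fitted cumulants thus have error $O(\varepsilon^g)$, as do those set to zero. This completes the induction. Part (a) follows because the $P_A$ are polynomials in the cumulants.

(b) We use a weak version of the parity construction of Shpitser and Pearl (2006). Let $a=v_1,\dots,v_g=i$ be a dashed path with $a\in\mathrm{par}(i)$. For each node $j$ on it, choose a function $\chi_j$ of $y_j$ that sums to zero and satisfies $0<|\chi_j|\le1$. Put $\lambda=\min|\chi_a|$.

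Let $S_1,\dots,S_{g-1}$ be independent fair random signs, and put $S_0=1$. Variables off the path are uniform and independent. In the first process, take

$$
R_{v_s}=\frac{1+\varepsilon S_{s-1}S_s\chi_{v_s}}{k_{v_s}}\quad(s<g),\qquad
R_i=\frac{1+\varepsilon\lambda S_{g-1}\chi_i/\chi_a}{k_i}.
$$

A nonempty product of the random terms has mean zero unless it runs over the whole path. So the observed density is proportional to

$$
1+\lambda\varepsilon^g\prod_{s=2}^g\chi_{v_s},\tag{10}
$$

whereas $P_A$ is uniform for $A=\{v_2,\dots,v_g\}$.

For the second process, make $R_a$ uniform, put $R_i=(1+\varepsilon^2\lambda S_{g-1}\chi_i)/k_i$, and replace $S_1$ by one wherever it occurs. Then both the observed density and $P'_A$ are proportional to (10). For small $\varepsilon$, both processes are $\varepsilon$-weak, and (b) follows. ∎

## 5 Discussion

Theorems 1 to 3 answer the question of WC for normal-residual systems and for additive processes. The closest earlier result is that of Drton, Foygel and Sullivant (2011). Their stepwise scheme and their counterexample are used here, but their sufficiency proof rests on a rank condition for linear equations. We use instead a choice of levels that gives all distortions the same sign. This choice is available because, without direct confounding, no variable in $\mathrm{sib}(i)$ is held fixed as a parent.

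Work on recursive probit models has largely allowed direct confounding and obtained identification from exogenous regressors. See Heckman (1978), the cautionary example of Mourifié and Méango (2014), and, for sequential probit models, the recent preprint arXiv:2612.27537. Han and Vytlacil (2017) combine a dependence ordering of copulas with an instrument in a two-equation model, and Lemma 1 is an ordering of a related kind. Theorem 1 needs no additional regressors and applies to any number of equations.

For weak confounding, Schulman and Srivastava (2016) bound the effect of deleting weak edges by a quantity linear in their strength. Jiang, Wei and Kocaoglu (2023) compute bounds when a confounder has small entropy. Theorem 4 gives, for our measure of strength, the exact exponent and a correction that attains it. Lemma 3 is related to the tangent space calculations of Evans (2018) for margins of discrete networks.

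The results have limits. The criteria concern the whole system and the stated classes of processes. A single dependence may be recoverable when they fail, and so may a whole system in a narrower class. The lower bound in Theorem 4 concerns the worst intervention distribution, and a particular $f_i$ may be recoverable more accurately. Finally, Theorem 2 makes no claim for systems with non-linear equations inside a quantitative hedge.

## References

Brito, C. & Pearl, J. (2002). A new identification condition for recursive models with correlated errors. *Structural Equation Modeling* **9**, 459–474.

Drton, M., Foygel, R. & Sullivant, S. (2011). Global identifiability of linear structural equation models. *Ann. Statist.* **39**, 865–886.

Evans, R.J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* **46**, 2623–2656.

Foygel, R., Draisma, J. & Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Ann. Statist.* **40**, 1682–1713.

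Han, S. & Vytlacil, E.J. (2017). Identification in a generalization of bivariate probit models with dummy endogenous regressors. *J. Econometrics* **199**, 63–73.

Heckman, J.J. (1978). Dummy endogenous variables in a simultaneous equation system. *Econometrica* **46**, 931–959.

Hollering, B., Misra, P. & Sturma, N. (2026). Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.

*Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions* (2026). arXiv:2612.27537.

Jiang, Z., Wei, L. & Kocaoglu, M. (2023). Approximate causal effect identification under weak confounding. *Proc. Machine Learning Research* **202**, 15125–15143.

Mourifié, I. & Méango, R. (2014). A note on the identification in two equations probit model with dummy endogenous regressor. *Economics Letters* **125**, 360–363.

Plackett, R.L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41**, 351–360.

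Schulman, L.J. & Srivastava, P. (2016). Stability of causal inference. *Proc. 32nd Conference on Uncertainty in Artificial Intelligence.*

Shpitser, I. & Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proc. 21st National Conference on Artificial Intelligence*, 1219–1226.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41**, 463–501.

Tian, J. & Pearl, J. (2002). A general identification condition for causal effects. *Proc. 18th National Conference on Artificial Intelligence*, 567–573.

Wermuth, N. & Cox, D.R. On indirect confounding. Manuscript. Section and equation numbers cited above refer to this version.

Wermuth, N. & Cox, D.R. (2008). Distortion of effects caused by indirect confounding. *Biometrika* **95**, 17–33.

## Appendix. Illustration of a distortion that no correction removes

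We show that one interaction between unobserved variables can prevent recovery of a generating dependence, even without direct confounding. Take graph (1), with all variables coded $\pm1$. Let $S,S',S''$ be independent fair random signs attached to the dashed lines $\{2,4\}$, $\{1,4\}$, $\{1,3\}$, respectively. Put $p=(1+y_3y_4/2)/2$, and let $0<\varepsilon\le1/2$.

The first process is

$$
R_4=\tfrac12(1+\varepsilon y_4SS'),\quad R_3=p,\quad
R_2=\tfrac12(1+\varepsilon y_2y_3S),\quad R_1=\tfrac12(1+\varepsilon y_1y_2S').
$$

The second is

$$
R_4=R_2=\tfrac12,\quad R_3=p\{1+\varepsilon(y_3y_4-\tfrac12)S''\},\quad
R_1=\tfrac12(1+\tfrac12\varepsilon^3y_1+\varepsilon^2y_1S'').
$$

Here $R_3$ is a probability function, because $y_3y_4$ has mean $1/2$ under $p$. Averaging over the signs gives, for both processes, the observed density

$$
\tfrac18\,p\,(1+\varepsilon^3y_1y_3y_4).
$$

Yet $f_1=1/2$ in the first process and $f_1=1/2+\varepsilon^3y_1/4$ in the second.

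Both processes are pairwise and $\varepsilon$-weak, with $m=1/4$. The second is additive, and the first fails to be additive only at node 4. So additivity cannot be omitted from Theorem 3(a). Moreover, graph (1) has $g=3$, so here the error of order $\varepsilon^g$ in Theorem 4 already occurs in a single generating dependence.
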